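# Minimal control times of a chain of 3 hyperbolic PDEs with one input at each junction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a chain of three $2\times2$ hyperbolic systems can be controlled when one input acts at each of its two junctions. We assume nonzero boundary coefficients and a spectral condition that is necessary for controllability. For nonzero constant in-domain couplings with three distinct dispersion constants, the minimal time of approximate controllability is $\max(\tau_1,\tau_3,\theta)$ in every such configuration. Here $\tau_i$ is the round-trip time of subsystem $i$, and $\theta$ is the infimal thickness of a slab containing a circuit of an explicit triply periodic graph. The number $\theta$ is at most half of the total transport time, and strictly less for an open dense set of speeds, whereas exact controllability always takes at least half. It depends arithmetically on the speeds: it obeys a parity law, it is not semialgebraic, and its limit as one middle speed tends to infinity is governed by the Rauzy gasket.

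## 1. Introduction

Canals, roads and transmission lines are modeled by one-dimensional hyperbolic Partial Differential Equations (PDEs) joined at their ends [3]. Such networks usually carry few actuators, and one would like to know what is gained by each of them.

Braun, Auriol and Brivadis [1] stabilize a chain of three $2\times2$ systems with two interior inputs. When the inputs lie at different junctions, they assume that three entire functions have no common zero, and they use one input to reduce the design to a single-input problem. This reduction is extended to general networks in [2]. It gives no information on the time that the second input can save.

Minimal times of exact and null controllability have been studied in depth when all the components entering through one boundary are controlled [4, 5, 6]; see the survey [7]. The resulting formulas are maxima of finitely many sums of transport times. A chain with interior inputs does not have this form. For general boundary actuation without couplings between the equations, the sum $L$ of all transport times bounds the control time from above [8]. For waves on general graphs, the optimal time is described as open in [9]. Arithmetic properties of the lengths are known to decide *whether* a network of strings is controllable [10].

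In this paper, we compute the minimal time of approximate controllability of the chain of [1] with one input at each junction. We assume nonzero boundary coefficients, a spectral condition, and nonzero constant couplings with distinct dispersion constants. The answer is $\max(\tau_1,\tau_3,\theta)$, where $\theta\le L/2$ is a combinatorial function of the transport times. It is the same in all these configurations, although their exact control times differ, and no finite formula of the above type represents it. If instead the dispersion constants coincide, the two middle speeds are equal and the $\tau_i$ are rationally independent, the answer is $L-\theta$. To our knowledge, these times were not known.

The proof turns each circuit of a periodic graph into a solution of the Laplace-transformed system, defined for large $|s|$. Continuation around a branch point produces a second solution and gives the upper bound; this step is related to the antilocality argument of [12]. Birkhoff factorization gives the lower bound. The combinatorial part borrows from Novikov's problem on plane sections of periodic surfaces [13, 14], from edge counting for systems of isometries [15], and from the Fine–Wilf theorem for three periods [16].

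Section 2 presents the system and the assumptions. Section 3 computes the control times, and Section 4 describes $\theta$. Three proofs are given in the appendices.

## 2. Problem Formulation

For $i\in\{1,2,3\}$, $t\ge0$ and $x\in[0,1]$, the state $z_i=(u_i,v_i)$ satisfies
$$
\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+v_i,\qquad \partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-u_i, \tag{1}
$$
with constant speeds $\lambda_i,\mu_i>0$ and real continuous couplings $\sigma_i^\pm$. Omitting $t$, the boundary conditions are
$$
\begin{aligned}
u_1(0)&=q_{11}v_1(0), & v_1(1)&=\bar U_1+\rho_{11}u_1(1)+\rho_{12}v_2(0),\\
u_2(0)&=\bar U_4+q_{22}v_2(0)+q_{21}u_1(1), & v_2(1)&=\bar U_2+\rho_{22}u_2(1)+\rho_{23}v_3(0),\\
u_3(0)&=\bar U_3+q_{33}v_3(0)+q_{32}u_2(1), & v_3(1)&=\rho_{33}u_3(1).
\end{aligned} \tag{2}
$$
We set
$$
\tau_i=\frac1{\lambda_i}+\frac1{\mu_i},\qquad a=\frac1{\lambda_2},\qquad b=\frac1{\mu_2},\qquad L=\tau_1+\tau_2+\tau_3,\qquad M=\max(\tau_1,\tau_3).
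$$
All coefficients are real, so we may work in $H=L^2(0,1;\mathbb C^6)$ without changing the controllability properties. For $L^2$ data there is a unique solution in $C([0,T];H)$, and its boundary traces are in $L^2$ [3, 7].

Let $e^{tA}$ be the uncontrolled semigroup, and let $\Phi_T$ map the inputs to the state reached from rest at time $T$. We study
$$
T_{\rm ex}=\inf\{T:\operatorname{Ran}\Phi_T=H\},\qquad T_{\rm app}=\inf\{T:\operatorname{Ran}\Phi_T\text{ is dense in }H\}.
$$

### 2.1 The configurations

One input is active at each junction, and the other two are zero. Up to reflection of the chain, the configurations are
$$
(\bar U_4,\bar U_2),\qquad(\bar U_4,\bar U_3),\qquad(\bar U_1,\bar U_3).
$$
These are the three cases in which [1] needs a spectral assumption. All statements below concern them.

Write (1) as $\partial_tz=\mathcal Az$. Write the two actuated conditions in (2) as $\Gamma_1z=\bar U$ and the other four as $\Gamma_0z=0$. The latter have the form
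$$
\ell_1^0z_1=0,\qquad \ell_1^1z_1+\ell_2^0z_2=0,\qquad \ell_2^1z_2+\ell_3^0z_3=0,\qquad \ell_3^1z_3=0, \tag{3}
$$
where $\ell_i^jz_i$ is a linear form in $z_i(j)$. For $s\in\mathbb C$, let $S(s)$ be the six-dimensional space of solutions of $\mathcal Ay=sy$, and let $K(s)=S(s)\cap\ker\Gamma_0$.

### 2.2 Structural Assumptions

**Assumption 1.** No coefficient $q_{ij}$ or $\rho_{ij}$ in (2) vanishes.

In particular, all the forms $\ell_i^j$ are nonzero. No dissipativity is required.

**Assumption 2 (Spectral Assumption).** For all $s\in\mathbb C$, $\Gamma_0$ maps $S(s)$ onto $\mathbb C^4$. Equivalently, $\dim K(s)=2$.

Let $D_i(s)$ be the determinant of $(\ell_i^0,\ell_i^1)$ on the solutions of the $i$-th subsystem. By (3), Assumption 2 says that $D_1,D_2,D_3$ have no common zero. It is the counterpart, for the PDE itself, of the spectral assumption of [1].

This assumption is necessary for approximate controllability. Indeed, a nontrivial combination of the rows of $\Gamma_0$ that vanishes on $S(s)$ has the form $y\mapsto\langle(s-\mathcal A)y,\zeta\rangle$ with $\zeta\ne0$. Then $\frac d{dt}\langle z,\zeta\rangle=s\langle z,\zeta\rangle$ for every input.

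For constant couplings, we define the *dispersion constants*
$$
m_i=\frac{4\sigma_i^+\sigma_i^-}{\lambda_i\mu_i\tau_i^2}.
$$

**Assumption 3.** The couplings $\sigma_i^\pm$ are nonzero constants. Moreover, either $m_1,m_2,m_3$ are pairwise distinct, or $\tau_1,\tau_2,\tau_3$ are linearly independent over $\mathbb Q$.

Under Assumptions 1 and 3, Assumption 2 excludes at most countably many values of $q_{11}$. Indeed, $D_2\not\equiv0$ (see Section 3.3), and at each zero of $D_2$ at most one value of $q_{11}$ makes $D_1$ vanish.

## 3. Minimal control times in the three configurations

### 3.1 Exact controllability

**Lemma 4.** *Under Assumptions 1 and 2, for arbitrary continuous couplings, $T_{\rm ex}$ is given by the following table. In particular, $L/2\le T_{\rm ex}<L$.*

| Configuration | $T_{\rm ex}$ |
|---|---|
| $(\bar U_4,\bar U_2)$ | $\max(\tau_1+b,\ \tau_3+a)$ |
| $(\bar U_4,\bar U_3)$ | $\max\big(a,\ \tau_3,\ \tau_1+b+\min(a,\tau_3)\big)$ |
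| $(\bar U_1,\bar U_3)$ | $\max\big(M,\ \min\{L-M,\ \max(\tau_1+a,\tau_3+b)\}\big)$ |

The proof is given in Appendix A. It follows the compactness–uniqueness method of [6, 11].

### 3.2 A periodic graph

Let $\mathcal G$ have vertices $(j,n)$, where $j\in\{1,2\}$ is a junction and $n\in\mathbb Z^3$. With $\tau=(\tau_1,\tau_2,\tau_3)$, the *height* of $(1,n)$ is $n\cdot\tau$ and that of $(2,n)$ is $n\cdot\tau+a$. There are four families of edges.

| Edge | Rise in height | Meaning | Symbol |
|---|---|---|---|
| $(1,n)\to(1,n+e_1)$ | $\tau_1$ | round trip in subsystem 1 | $X$ |
| $(1,n)\to(2,n)$ | $a$ | rightward crossing of subsystem 2 | $Y$ |
| $(2,n)\to(1,n+e_2)$ | $b$ | leftward crossing of subsystem 2 | $W$ |
| $(2,n)\to(2,n+e_3)$ | $\tau_3$ | round trip in subsystem 3 | $Z$ |

Circuits may use edges in either direction. Thus a circuit is a closed broken characteristic that makes each of the four trips as often forward as backward in time. Its *span* is the difference between its largest and smallest heights. We define
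$$
\theta=\inf\{\text{spans of the circuits of }\mathcal G\}.
$$
This number depends only on $(\tau_1,\tau_3,a,b)$.

Let $\Lambda=\mathbb Z[P^{\pm1},Q^{\pm1},R^{\pm1}]$, a unique factorization domain. Encode $n$ by the monomial $P^{n_1}Q^{n_2}R^{n_3}$, of height $n\cdot\tau$. An integer combination of edges is then an element $c=(X,Y,W,Z)\in\Lambda^4$. Its boundary vanishes if and only if
$$
Y-QW=(P-1)X,\qquad Y-W=(1-R)Z. \tag{4}
$$
A nonzero solution of (4) is called a *cycle*, and $w(c)$ denotes the span of its support. Every circuit defines a cycle and every cycle contains a circuit, so $\theta=\inf_c w(c)$.

Cycles are *independent* if they are linearly independent over $\Lambda$. A cycle is *primitive* if its entries are coprime; the cycles that depend on it are then its multiples. For $0\ne f\in\Lambda$, let $w(f)$ be the difference between the extreme heights of its monomials. Since $\Lambda$ is a domain,
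$$
w(fg)=w(f)+w(g),\qquad w(fc)=w(f)+w(c). \tag{5}
$$

We write $f^*=f(P,Q^{-1},R)$ and $\bar f=f(P^{-1},Q^{-1},R^{-1})$. We also use the automorphism of $\mathcal G$
$$
\iota(1,n)=(1,-n),\qquad \iota(2,n)=(2,-n-e_2).
$$
It reverses heights, after exchanging $a$ and $b$, and sends $(Y,W)$ to $-Q^{-1}(\bar W,\bar Y)$.

**Lemma 5.**

1. *Independent cycles satisfy $w(c)+w(c')\ge L$.*
2. *One has $\theta\le L/2$. For every $T>L-\theta$, there are two independent cycles of span at most $T$.*
3. *A cycle with $YY^*=WW^*$ has span at least $L-M$.*

The proof is given in Appendix B.

### 3.3 From cycles to solutions

Assumptions 1–3 hold for the rest of Section 3. A *family of length $w$* is a holomorphic map $s\mapsto z(s)\in C([0,1];\mathbb C^6)$, defined for large $|s|$, such that $z(s)\in K(s)$ and, for some $C$ and $N$,
$$
\|z(s)\|_\infty\le C|s|^N\max(1,e^{-w\operatorname{Re}s}). \tag{6}
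$$
Two families are *independent* if they span $K(s)$ outside a discrete set.

Let $k_i=\sqrt{s^2-m_i}$, with $k_i=s+O(1/s)$ at infinity. Substitution shows that the $i$-th subsystem of $\mathcal Ay=sy$ has the solutions
$$
\varphi_i^\pm(x)=\exp\Big(\frac x2\Big[\Big(\frac1{\mu_i}-\frac1{\lambda_i}\Big)s\mp\tau_ik_i\Big]\Big)\begin{pmatrix}\tau_i(s\pm k_i)\\2\sigma_i^-/\mu_i\end{pmatrix}. \tag{7}
$$
Since $s\pm k_i$ is not constant, $\ell_i^j\varphi_i^\pm$ is an exponential times a nonzero algebraic function. We set
$$
f_i^\pm=\frac{\varphi_i^\pm}{\ell_i^0\varphi_i^\pm},\qquad E_i^\pm=\ell_i^1f_i^\pm,\qquad P=\frac{E_1^+}{E_1^-},\quad Q=\frac{E_2^+}{E_2^-},\quad R=\frac{E_3^+}{E_3^-}. \tag{8}
$$
Thus $P,Q,R$ are nonzero algebraic multiples of $e^{-\tau_1k_1},e^{-\tau_2k_2},e^{-\tau_3k_3}$. None is identically $1$, so no $D_i$ vanishes identically. Formula (8) turns the elements of $\Lambda$ into functions of $s$. To a cycle $c$ we associate
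$$
z_1^c=\frac X{E_1^-}(f_1^--f_1^+),\qquad z_2^c=Yf_2^+-QWf_2^-,\qquad z_3^c=-E_2^+Z\,(f_3^+-Rf_3^-). \tag{9}
$$

**Lemma 6.** *A nonzero element of $\Lambda$ gives a nonzero function of $s$. If $h$ is the smallest height of a cycle $c$, then $e^{hs}z^c$ is a family of length $w(c)$. Independent cycles give independent families.*

*Proof.* For $0\ne n\in\mathbb Z^3$, the function $\sum n_i\tau_ik_i$ is not constant. Indeed, it has a branch point in the first case of Assumption 3, and it is unbounded in the second.

For the first claim, it therefore suffices to exclude a relation $\sum\alpha_je^{g_j}=0$ in which $\alpha_j\not\equiv0$ and $g_j$ are algebraic and the differences of the $g_j$ are nonconstant. Take a shortest such relation, normalize its first term to $1$, and differentiate. By minimality, every remaining term $\alpha_je^{g_j}$ is constant. This is impossible, because $g_j$ has a pole on its compact Riemann surface, where $e^{g_j}$ has an essential singularity.

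Next, (8) and (9) give $\ell_1^0z_1^c=\ell_3^1z_3^c=0$ and
$$
\ell_1^1z_1^c=(1-P)X,\quad \ell_2^0z_2^c=Y-QW,\quad \ell_2^1z_2^c=E_2^+(Y-W),\quad \ell_3^0z_3^c=-E_2^+(1-R)Z.
$$
Hence (4) implies (3).

Up to factors of polynomial growth, $f_i^+$ is $e^{-sx/\lambda_i}$, $f_i^-$ is $e^{sx/\mu_i}$, and a monomial of height $t$ is $e^{-ts}$. The contribution of an edge to (9) is therefore a sum of terms $O(|s|^N)e^{-ts}$, with $t$ between the heights of the two ends of that edge. This proves (6).

Finally, $(Y,W)$ determines a cycle. Independent cycles thus satisfy $YW'-Y'W\ne0$, and their middle components in (9) are independent. ∎

### 3.4 Approximate controllability

The next two lemmas bound $T_{\rm app}$ from above and from below.

**Lemma 7.** *Let $\zeta\perp\operatorname{Ran}\Phi_T$. Then $\langle z(s),\zeta\rangle\equiv0$ for every family $z$ of length $w<T$. If $\zeta\perp K(s)$ for all large $s$ outside a discrete set, then $\zeta=0$.*

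*Proof.* For $y\in K(s)$, the function $e^{st}y$ solves (1)–(2) with input $e^{st}\Gamma_1y$. Hence
$$
e^{sT}\langle y,\zeta\rangle=\langle e^{TA}y,\zeta\rangle.
$$
Let $F(s)=e^{ws}\langle z(s),\zeta\rangle$. This identity and (6) give $|F(s)|\le C|s|^Ne^{(w-T)\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$. For $\operatorname{Re}s\le0$, (6) gives $|F(s)|\le C|s|^N$. So $F$ is meromorphic at infinity and decays exponentially on the positive axis. Thus $F\equiv0$.

For the second claim, take a solution starting from rest with a compactly supported input. Its Laplace transform lies in $K(s)$ for large $\operatorname{Re}s$, so the solution is orthogonal to $\zeta$ at all times. Lemma 4 gives $\zeta=0$. ∎

**Lemma 8.** *One has $T_{\rm app}\ge L-w$ in each of the following cases:*

1. *there are two independent families of length $w$;*
2. *there is a nonzero family $z$ of length $w$ such that the direction $[\Gamma_1z(s)]\in\mathbb P^1$ extends meromorphically to $\mathbb C$.*

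The proof is given in Appendix C. We can now state the main result.

**Theorem 9.** *Under Assumptions 1, 2 and 3, in each of the configurations $(\bar U_4,\bar U_2)$, $(\bar U_4,\bar U_3)$ and $(\bar U_1,\bar U_3)$,*
$$
\max(\tau_1,\tau_3,\theta)\le T_{\rm app}\le L-\theta. \tag{10}
$$

*(a) If $m_1,m_2,m_3$ are pairwise distinct, then $T_{\rm app}=\max(\tau_1,\tau_3,\theta)$.*

*(b) If $m_1=m_2=m_3$, $\lambda_2=\mu_2$ and the $\tau_i$ are rationally independent, then $T_{\rm app}=L-\theta$.*

*Proof.* For any $w>L-\theta$, Lemmas 5 and 6 provide two independent families of length $w$. Lemma 7 gives $T_{\rm app}\le w$, and Lemma 8 gives $T_{\rm app}\ge L-w$. Hence $\theta\le T_{\rm app}\le L-\theta$.

Since $q_{11}\ne0$, the backstepping transformation of [18] is an isomorphism of $L^2(0,1)^2$ that maps subsystem 1 to
$$
\partial_t\alpha+\lambda_1\partial_x\alpha=0,\qquad \partial_t\beta-\mu_1\partial_x\beta=0,\qquad \alpha(t,0)=q_{11}\beta(t,0),
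$$
whatever enters at $x=1$. Starting from rest, $\alpha(T,\cdot)$ vanishes on a fixed interval near $x=1$ if $T<\tau_1$. The same argument applies to subsystem 3. Hence $T_{\rm app}\ge M$, and (10) follows.

*Distinct dispersion constants.* If $\theta\ge L-M$, then (10) gives $T_{\rm app}\le M$, and (a) follows. Otherwise, let $T>\theta$ and choose a cycle $c$ with $w(c)<\min(T,L-M)$. Let $\zeta\perp\operatorname{Ran}\Phi_T$. By Lemma 7, $\langle z^c(s),\zeta\rangle\equiv0$.

The six points $\pm\sqrt{m_i}$ are distinct. Continue $z^c$ along a closed path that encircles $\sqrt{m_2}$ and none of the other five, avoiding the finitely many zeros of the functions $\ell_i^j\varphi_i^\pm$. This changes $k_2$ into $-k_2$. It therefore exchanges $f_2^+$ and $f_2^-$, replaces $Q$ by $Q^{-1}$, and preserves $P$ and $R$. We obtain $\tilde z(s)\in K(s)$, still orthogonal to $\zeta$, with middle component
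$$
\tilde z_2=-Q^{-1}W^*f_2^++Y^*f_2^-.
$$
The determinant of $(z_2^c,\tilde z_2)$ in the basis $(f_2^+,f_2^-)$ is $YY^*-WW^*$. It is not identically zero, by Lemma 5(3) and Lemma 6. Thus $\zeta\perp K(s)$ outside a discrete set, and $\zeta=0$. Hence $T_{\rm app}\le\theta$, which proves (a).

*Equal dispersion constants.* If $\theta=L/2$, then (b) follows from (10). Otherwise, let $c$ be any cycle with $w(c)<L/2$. Since $a=b$, the cycle $\iota c$ has the same span. By Lemma 5(1), $c$ and $\iota c$ are dependent, so $Y\bar Y=W\bar W$.

All the $k_i$ now equal one function $k$, and $z^c$ is meromorphic on the surface $k^2=s^2-m_1$. Changing $k$ into $-k$ inverts $P$, $Q$ and $R$. It produces the middle component $-Q^{-1}\bar Wf_2^++\bar Yf_2^-$, which is proportional to $z_2^c$. Where $D_1D_3\ne0$, an element of $K(s)$ is determined by its middle component. The direction of $\Gamma_1z^c$ is therefore the same on both sheets, and it is meromorphic on $\mathbb C$. Lemma 8 gives $T_{\rm app}\ge L-w(c)$. Letting $w(c)$ tend to $\theta$ proves (b). ∎

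## 4. Arithmetic dependence on the speeds, and examples

We now describe $\theta$ as a function of $(\tau_1,\tau_3,a,b)\in(0,\infty)^4$.

**Theorem 10.**

*(a) If a primitive cycle $c$ has $w(c)\le L/2$, then $\theta=w(c)$. The set $\{\theta<L/2\}$ is dense. It is the disjoint union of the open convex polyhedral cones $\{w(c)<L/2\}$, where $c$ ranges over the primitive cycles up to units.*

*(b) Suppose that $\tau_1=\tau_3$, that $\tau_1/\tau_2=p/q$ in lowest terms, and that $|a-b|<\tau_2/q$. Then*
$$
\theta=\begin{cases}\tau_1+\min(a,b)&\text{if }q\text{ is odd},\\[2pt] \tau_1+\frac12(a+b)&\text{if }q\text{ is even}.\end{cases}
$$
*Consequently, neither $\theta$ nor $\max(\tau_1,\tau_3,\theta)$ is a semialgebraic function.*

*(c) Let the $\tau_i$ be rationally independent. Starting from $(\tau_1,\tau_2,\tau_3)$, subtract the smallest entry from the other two for as long as the largest is less than the sum of the others. Let $d$ be the final excess of the largest entry over that sum, with $d=0$ if the process never stops. Then*
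$$
\Big|\theta-\frac{L-d}2\Big|\le\min(a,b).
$$

In the coordinates $L/2-\tau_i$, each step of (c) subtracts the two smaller coordinates from the largest. This is the Arnoux–Rauzy algorithm, so it never stops exactly when these coordinates, normalized to have sum one, lie in the Rauzy gasket [17]. The same algorithm appears in [14, 16].

*Proof.* (a) Multiples of $c$ have span at least $w(c)$ by (5). All other cycles have span at least $L-w(c)$ by Lemma 5(1). This proves the first claim and the disjointness. The cones cover $\{\theta<L/2\}$ by (5). They are open, convex and polyhedral because $w(c)$ is a maximum of finitely many linear forms.

If $\tau_1,\tau_3,a,b$ are integers with odd sum, then $\theta$ is an integer not exceeding $L/2$, so $\theta<L/2$. The positive multiples of such points are dense.

For (b) and (c), we first simplify the graph. For fixed $(n_1,n_3)$, the edges of types $Y$ and $W$ form a line along which the height is monotone. Its part in a slab $[h,h+T]$ is a path, which we contract to a point. The slab thus contains a circuit if and only if the following multigraph on $\mathbb Z^2$ does. Put $\xi=n_1\tau_1+n_3\tau_3-h$ modulo $\tau_2$. The vertex $(n_1,n_3)$ emits

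- one edge to $(n_1+1,n_3)$ for each representative of $\xi$ in $I_1=[0,\,T-\tau_1]$;
- one edge to $(n_1,n_3+1)$ for each representative of $\xi$ in $I_3=[-a,\,T-\tau_3-a]$.

(b) Using $\iota$ and scaling, we may assume that $\tau_1=\tau_3=p$, $\tau_2=q$ and $a=q/2-\delta$, with $0\le\delta<1/2$. Then $\xi$ depends only on the *level* $n_1+n_3$, and each edge raises the level by one. In a circuit, a vertex of lowest level emits two edges, and a vertex of highest level receives two.

If $T<p+a$, then $I_1$ and $I_3$ are disjoint subsets of $[-a,a)$, so no vertex emits two edges. Therefore $p+a\le\theta\le L/2=p+q/2$. This settles the case $\delta=0$.

Let $\delta>0$. All spans belong to the discrete set $\mathbb Z\cup(\mathbb Z\pm a)$, so $\theta$ is attained. This set meets $[p+a,p+q/2]$ only at $p+a$ and, if $q$ is even, at $p+q/2$. This settles the case of odd $q$.

It remains to exclude $T=p+a$ for even $q$. Here $I_1=[0,a]$ and $I_3=[-a,0]$. The lowest level $j$ of a circuit must have $\xi=0$. Since $p$ is odd, level $j+q/2$ has $\xi=q/2$ and emits no edge. At each level strictly between these two, $\xi\ne0$, so the vertices emit at most one edge each, all in the same direction. Hence no vertex of the circuit above level $j+1$ receives two edges. The circuit therefore lies in levels $j$ and $j+1$. These two levels span a path, a contradiction.

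In particular, the set of $t>0$ such that $\theta(t,t,\frac12-\delta,\frac12+\delta)=t+\frac12$ for all small $\delta>0$ is dense and has dense complement. By the Tarski–Seidenberg theorem, $\theta$ is not semialgebraic. The same argument applies to $\max(\tau_1,\tau_3,\theta)$.

(c) Keep $\tau$ fixed, and let $\theta_0$ be the value of $\theta$ for $a=0$. Contracting the edges of zero rise gives the cubic lattice with height $n\cdot\tau$. The same happens for $b=0$. Thus $\theta_0$ is symmetric in the $\tau_i$. Changing $a$ at fixed $\tau$ only shifts the heights of the vertices $(2,n)$, so $|\theta-\theta_0|\le\min(a,b)$.

Suppose that $\tau_2$ is the smallest entry. Subtracting $\tau_2$ from $\tau_1$, $\tau_3$ and $T$ does not change the multigraph. Hence $L/2-\theta_0$ is invariant under the algorithm.

If the algorithm stops, say with $\tau_3>\tau_1+\tau_2$, consider the primitive cycle $(1-Q,P-1,P-1,0)$. It has span $\tau_1+\tau_2$. It is minimal by (a), whose first claim and its proof remain valid for $a=0$. The invariant is then $d/2$.

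If the algorithm never stops, the subtracted quantities are summable, so some entry tends to zero. That entry is reduced infinitely often by a smaller one, so a second entry tends to zero. The triangle inequality forces the third to do so, and the invariant is zero. ∎

**Examples.** The primitive cycle $(Q-R,\ R(1-P),\ 1-P,\ P-1)$ has span
$$
\tau_1+\max(a,\ b,\ \tau_3,\ \tau_2-\tau_3).
$$
Take $\tau_1=1$ and $a=b=\tau_3=3$, so that $L=10$ and $\theta=4$. Under the hypotheses of Theorem 9(a), $T_{\rm app}=4$ in all three configurations. The exact control times are $6$, $7$ and $6$, in the order of Lemma 4.

Now take $a=0.45$, $b=0.55$ and $\tau_1=\tau_3$, under the same hypotheses. Then $T_{\rm app}=L/2$ for $\tau_1=\frac12,\frac14,\frac16,\frac18$, while $T_{\rm app}=L/2-0.05$ for $\tau_1=\frac13,\frac15,\frac17,\frac19$.

## 5. Conclusion

Under Assumptions 1 and 2, the exact control time of the chain depends on the configuration and not on the in-domain couplings. For nonzero constant couplings with distinct dispersion constants, the approximate control time is the same in the three configurations. If neither outer subsystem accounts for half of $L$, this time is at most $L/2$, and strictly less on an open dense set of speeds.

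We have not determined $T_{\rm app}$ for space-dependent couplings or for the remaining coincidences among the $m_i$. We also leave open controllability at the critical time itself, and whether the nowhere dense set $\{\theta=L/2\}$ has measure zero.

## Appendix A. Proof of Lemma 4

Denote the tabulated value by $T_*$. The two incoming traces $V_1,V_2$ at the actuated boundaries can be prescribed freely by a choice of the inputs. Taking them as inputs does not change $\operatorname{Ran}\Phi_T$.

*Zero couplings.* Suppose that an outer subsystem is fed by a signal that vanishes before time $t_0$ and is arbitrary afterwards. It reaches every state at time $T$ if $T-t_0\ge\tau_i$. Otherwise one of its components vanishes on a fixed interval.

In configuration $(\bar U_4,\bar U_2)$, the final state of subsystem 2 prescribes $V_1=u_2(\cdot,0)$ on $(T-a,T)$ and $V_2=v_2(\cdot,1)$ on $(T-b,T)$. The earlier values feed subsystem 3 from time $a$ and subsystem 1 from time $b$.

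In configuration $(\bar U_4,\bar U_3)$, the final states of $u_2$ and of subsystem 3 prescribe $V_1=u_2(\cdot,0)$ on $(T-a,T)$ and $V_2=u_3(\cdot,0)$ on $(T-\tau_3,T)$. The earlier values make $v_2(\cdot,1)$ arbitrary after time $\min(a,\tau_3)$, and it vanishes before. This signal needs the time $b+\tau_1$ to fill $v_2$ and subsystem 1.

In configuration $(\bar U_1,\bar U_3)$, the outer subsystems require $T\ge M$. They prescribe $V_1=v_1(\cdot,1)$ on $(T-\tau_1,T)$ and $V_2=u_3(\cdot,0)$ on $(T-\tau_3,T)$. View subsystem 2 as a circle of length $\tau_2$, with $u_2$ on $(0,a)$ and $v_2$ on $(a,\tau_2)$. The earlier values act freely, with nonzero weights, on the arcs $(0,T-\tau_1)$ and $(a,a+T-\tau_3)$. These cover the circle up to a null set exactly when $T\ge\max(\tau_1+a,\tau_3+b)$ or $T\ge L-M$.

In each case, the uncoupled map $\Phi_T^0$ is onto for $T>T_*$, and the closure of its range has infinite codimension for $T<T_*$.

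*Compactness.* Along a characteristic, $u_i$ changes by the integral of $\sigma_i^+v_i$. In the coordinates $\xi=t-x/\lambda_i$ and $\eta=t+x/\mu_i$,
$$
v_i(\xi,\eta)=v_i^{\rm in}(\eta)+\int\kappa(\xi,\xi',\eta)\,u_i(\xi',\eta)\,d\xi',
$$
where $v_i^{\rm in}$ is the entering value and $\kappa$ is bounded. Multiply by $\sigma_i^+$ and integrate in $\eta$. The total change of $u_i$, as a function of $\xi$, is then given by Hilbert–Schmidt operators applied to $v_i^{\rm in}$ and $u_i$. It thus depends compactly on the inputs, and the same holds for the total change of $v_i$.

The differences between the coupled and uncoupled traces solve the uncoupled delay relations, forced by these changes. They depend boundedly on the changes, as does the difference of the final states. Hence $\Phi_T-\Phi_T^0$ is compact. It follows that $\Phi_T$ is not onto for $T<T_*$, and that it has closed range of finite codimension for $T>T_*$.

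*Uniqueness.* Fix $T>T_*$. The finite-dimensional spaces $N_t=(\operatorname{Ran}\Phi_t)^\perp$, $t>T_*$, are nonincreasing in $t$. So $N_{t_1}=N_{t_2}=:N$ for some $T_*<t_1<t_2<T$. Since $e^{tA}\operatorname{Ran}\Phi_{t_1}\subset\operatorname{Ran}\Phi_{t_1+t}$, the space $N$ is invariant under the adjoint semigroup.

If $N\ne0$, it contains an eigenvector $\zeta$. Then, for some $s$, every controlled solution satisfies $\langle z(t),\zeta\rangle=e^{st}\langle z(0),\zeta\rangle$ for small $t$. Take $z(0)=y\in H^1$ with $\Gamma_0y=0$ and the compatible constant input, and differentiate at $t=0$. This gives $\langle(s-\mathcal A)y,\zeta\rangle=0$. By Assumption 2, the vectors $(s-\mathcal A)y$ fill $H$, a contradiction. Thus $N_T=0$ and $\Phi_T$ is onto. ∎

## Appendix B. Proof of Lemma 5

(1) Equations (4) give
$$
(1-P)X+(1-Q)W+(1-R)Z=0.
$$
So $(X,Z)$ determines a cycle, and $D=XZ'-X'Z\ne0$ for independent cycles. Moreover,
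$$
(1-P)D=-(1-Q)(WZ'-W'Z).
$$
The prime $1-Q$ therefore divides $D$, and $w(D)\ge\tau_2$.

If $c$ has heights in $[h,h+w]$, the monomials of $X$ have heights in $[h,h+w-\tau_1]$ and those of $Z$ in $[h-a,h+w-a-\tau_3]$. The monomials of $XZ'$ and $X'Z$ thus lie in a common interval of length $w(c)+w(c')-\tau_1-\tau_3$. This length is at least $\tau_2$, which proves (1).

(2) Let $T>L/2$. Consider the subgraph induced by the vertices with $0\le n_1,n_3<n$ and height in $[h,h+T]$. Average over $h\in[0,\tau_2)$. The mean number of vertices is $2n^2T/\tau_2$. A family of edges of rise $\ell$ contributes on average at least $n(n-1)(T-\ell)/\tau_2$ edges, and the four rises add up to $L$. The rank of the group of cycles is at least the number of edges minus the number of vertices. Its mean is therefore at least
$$
\frac{n^2(2T-L)}{\tau_2}-O(n). \tag{11}
$$
This is positive for large $n$, so $\theta\le L/2$.

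Now let $T>L-\theta$, and suppose that no two cycles of span at most $T$ are independent. They are then multiples $fc_0$ of one primitive cycle. If $fc_0$ lies in the subgraph, the exponents of $P$ and of $R$ in $f$ each lie in a fixed set of at most $n$ integers. The heights of the monomials of $f$ lie in the translate by $h$ of a fixed interval of length $T-w(c_0)\le T-\theta$. The mean rank is thus at most $n^2(T-\theta)/\tau_2$. Comparison with (11) gives $T\le L-\theta$, a contradiction.

(3) Both $Y$ and $W$ are nonzero. Write $Y=gY_0$ and $W=gW_0$ with $Y_0,W_0$ coprime. From $Y_0Y_0^*=W_0W_0^*$, the elements $W_0$ and $Y_0^*$ divide each other. So $W_0=uY_0^*$ for a unit $u$ with $uu^*=1$, that is, $u=\pm Q^j$. Put
$$
F_1=Y_0-QW_0,\qquad F_3=Y_0-W_0.
$$
Then $F_1=-QuF_1^*$ and $F_3=-uF_3^*$. By (4), $gF_1=(P-1)X$ and $gF_3=(1-R)Z$. In particular, $w(c)\ge w(gF_i)$ whenever $F_i\ne0$.

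If $F_1=0$, then $gF_3=(Q-1)W$ is nonzero and divisible by $(1-Q)(1-R)$. Hence $w(c)\ge\tau_2+\tau_3$. Likewise, $F_3=0$ gives $w(c)\ge\tau_1+\tau_2$.

Suppose that both are nonzero and that $j$ is even. The support of $F_1$ is invariant under $n_2\mapsto j+1-n_2$, which has no fixed point. So $w(F_1)\ge\tau_2$. The prime $1-P$ divides $g$ or $F_1$, and in the second case $F_1/(1-P)$ has the same symmetry. Either way, (5) gives $w(gF_1)\ge\tau_1+\tau_2$. If $j$ is odd, the same argument applied to $F_3$ gives $w(gF_3)\ge\tau_2+\tau_3$.

In all cases, $w(c)\ge\tau_2+\min(\tau_1,\tau_3)=L-M$. ∎

## Appendix C. Proof of Lemma 8

We may assume that $w<L$.

*Step 1: an entire family.* We use Birkhoff's theorem [19]: a square matrix function $U$, holomorphic and invertible near a circle $|s|=r$, factors as $U=U_+DU_-$. Here $U_+$ is holomorphic and invertible on $|s|\le r$, $U_-$ is holomorphic and invertible on $r\le|s|\le\infty$, and $D$ is diagonal with integer powers of $s$ as entries.

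In case 1, let $U=(\Gamma_1z^1,\Gamma_1z^2)$ for the two given families. The map $\Gamma_1$ is injective on $K(s)$ for large $\operatorname{Re}s$, so $\det U\not\equiv0$. Factor $U$ on a large circle where $\det U\ne0$. The first column $z$ of $(z^1,z^2)U_-^{-1}D^{-1}$ is a nonzero family of length $w$, and $\Gamma_1z$ extends to an entire function.

In case 2, apply the scalar factorization to a nonzero component of $\Gamma_1z$. This gives a nonzero family of length $w$, again denoted by $z$, with $\Gamma_1z$ meromorphic on $\mathbb C$.

In both cases, Cramer's rule recovers $z$ from $\Gamma_0z=0$ and $\Gamma_1z$. So $z$ extends meromorphically to $\mathbb C$, with finitely many poles. Multiply it by a polynomial that removes them, and by the Laplace transform of a nonzero smooth function supported in $[0,\varepsilon]$. With $w'=w+\varepsilon<L$, we obtain a nonzero entire $z(s)\in K(s)$ such that, for every $N$,
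$$
\|z(s)\|_\infty\le C_N(1+|s|)^{-N}\max(1,e^{-w'\operatorname{Re}s}). \tag{12}
$$

*Step 2: a Wronskian.* For a pair $\Gamma$ of boundary forms, set
$$
\Delta_\Gamma(s)=e^{-s\sum_i1/\mu_i}\det(\Gamma_0,\Gamma)|_{S(s)},
$$
computed in the basis given by the Cauchy data at $x=0$. This function is entire and of exponential type. Let $\Gamma_2y=(v_2(0),u_2(1))$. We claim that, uniformly in $\operatorname{Im}s$,
$$
\Delta_{\Gamma_1}(s)\to C_+\ne0\quad(\operatorname{Re}s\to+\infty),\qquad e^{Ls}\Delta_{\Gamma_2}(s)\to C_-\ne0\quad(\operatorname{Re}s\to-\infty). \tag{13}
$$

Indeed, suitable multiples of the solutions (7) are
$$
\psi_i^+=e^{-sx/\lambda_i}\big((1,0)^\top+O(1/s)\big),\qquad \psi_i^-=e^{sx/\mu_i}\big((0,1)^\top+O(1/s)\big).
$$
Use the basis $(\psi_i^+,e^{-s/\mu_i}\psi_i^-)_i$ as $\operatorname{Re}s\to+\infty$. The matrix of the incoming traces $u_i(0),v_i(1)$ tends to the identity, and that of the outgoing traces $u_i(1),v_i(0)$ tends to zero. By (2), this gives the first limit.

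In the basis $(e^{s/\lambda_i}\psi_i^+,\psi_i^-)_i$, as $\operatorname{Re}s\to-\infty$, the two sets of traces exchange roles. The outgoing part of $(\Gamma_0,\Gamma_2)$ is invertible: by Assumption 1, once $v_2(0)$ and $u_2(1)$ are known, the four forms in (3) determine $v_1(0)$, $u_1(1)$, $v_3(0)$ and $u_3(1)$. This gives the second limit.

Since $\Gamma_0$ has rank four on $S(s)$, for $y,y'\in K(s)$ there is a number $\omega(y,y')$ such that
$$
\det(\Gamma y,\Gamma y')=\omega(y,y')\,\Delta_\Gamma(s)\qquad\text{for every }\Gamma. \tag{14}
$$
At each $s$, some $\Delta_\Gamma(s)$ is nonzero. Hence $\omega$ is entire when $y$ and $y'$ are.

*Step 3: an unreachable direction.* Write $\Gamma_1z=(U_1,U_2)^\top$. By (12) and (13), the row $(-U_2,U_1)/\Delta_{\Gamma_1}$ is the Laplace transform of a nonzero continuous function $g$ supported in $[0,\infty)$.

Let $V\in\ker\Phi_L$, extended by zero. The corresponding solution vanishes for $t\ge L$. Its Laplace transform $y(s)\in K(s)$ is entire, with traces $O(\max(1,e^{-L\operatorname{Re}s}))$. By (14) with $\Gamma=\Gamma_1$, the Laplace transform of $g*V$ is $\omega(s)=\omega(z(s),y(s))$.

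Apply (14) with $\Gamma_1$ for large $\operatorname{Re}s$, and with $\Gamma_2$ for large $-\operatorname{Re}s$. By (12) and (13), outside a vertical strip,
$$
|\omega(s)|\le C_N(1+|s|)^{-N}\max(1,e^{-w'\operatorname{Re}s}).
$$
An entire quotient of entire functions of exponential type has exponential type [20]. The Phragmén–Lindelöf principle therefore extends this bound to the strip. By the Paley–Wiener theorem,
$$
\operatorname{supp}(g*V)\subset[0,w']\qquad\text{for all }V\in\ker\Phi_L. \tag{15}
$$

Let $0<T<L-w'$, $t_0=\min\operatorname{supp}g$ and $t_1=t_0+L-T>w'$. The functional $V\mapsto(g*V)(t_1)$ is bounded on $L^2(0,L)^2$. It is nonzero because $g\not\equiv0$ on $(t_0,t_1)$, and it vanishes on $\ker\Phi_L$ by (15). Since $\Phi_L$ is onto by Lemma 4, the functional equals $\langle\Phi_LV,\zeta\rangle$ for some $\zeta\ne0$.

It also vanishes for all $V$ supported in $[L-T,L]$, because $g=0$ before $t_0$. These inputs produce exactly $\operatorname{Ran}\Phi_T$. Thus $\zeta\perp\operatorname{Ran}\Phi_T$, and $T_{\rm app}\ge L-w'$. Letting $\varepsilon\to0$ proves the lemma. ∎
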